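# Describing ω-languages by automata on prefixes: a tight doubly exponential bound for continuation rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A safe ω-regular language is determined by its finite prefixes, and these are recognized by a deterministic finite automaton (dfa) of essentially the same size as its deterministic Büchi automaton. De la Higuera and Janodet used this to learn safe languages, and proved that no larger class of ω-regular languages can be identified from the same data. We study how far their reduction to dfa inference extends when the meaning of a prefix may be changed. A *continuation rule* assigns to each finite string, independently of the target, a non-empty set of infinite continuations. The string is positive when one of them belongs to the target. We construct a rule under which all ω-regular languages have regular sets of positive prefixes and are identifiable in the limit. Over a fixed alphabet, it turns a deterministic Büchi automaton with $n$ states into a dfa with $2^{2^{O(n\log n)}}$ states. Our main result is that this is optimal. Over two or more letters, every rule that makes even the co-safe languages identifiable requires $2^{2^{\Omega(n\log n)}}$ dfa states for some $n$-state deterministic Büchi automaton. In contrast, one exponential is known to suffice when a marker may be inserted into the prefix.

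*Keywords:* Infinite string languages; Grammatical inference; Identification in the limit; State complexity

## 1. Introduction

Much of grammatical inference concerns deterministic finite automata (dfa), and a common way of learning other objects is to encode them as dfa. For languages of infinite strings, the most natural encoding uses prefixes, since these are what can be observed of a running system.

De la Higuera and Janodet [8] followed this route. They call a finite string positive when some continuation of it lies in the target, and negative when none does. Under this reading they identify the safe languages in polynomial time from polynomial data, using the dfa learner RPNI [17]. They also prove that no larger class of ω-regular languages is identifiable. Whichever quantifiers are chosen for the two labels, the deterministic Büchi languages remain out of reach.

These quantifiers range over all continuations, but a user may have fewer in mind. Consider a server that must eventually answer each request, and the log *request, answer, request*. One user rejects it, because she imagines that nothing more will happen. Another accepts it, because he imagines the log repeating for ever. A third considers all the continuations that satisfy some fairness assumption. We call such a convention a *continuation rule*. Can a well-chosen rule take the reduction to dfa inference beyond safety, and what would it cost?

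Other work on richer classes uses ultimately periodic examples $uv^\omega$. The closest result is due to Calbrix, Nivat and Podelski [7]. They represent an ω-regular language $L$ by the regular set of strings $u\$v$ such that $uv^\omega\in L$, and Farzan et al. [10] learn $L$ through this set. For a deterministic Büchi automaton with $n$ states, the set has a dfa with $2^{O(n\log n)}$ states. Later algorithms use families of dfa [1] or build ω-automata from samples [2,5,6]. In all these works the learner is told where the period starts. Verdicts on unmarked prefixes are studied in runtime verification [3], but with the aim of judging one execution rather than of determining the language.

In this article we show that a suitable rule exists and that its optimal cost, for deterministic Büchi automata over a fixed alphabet of at least two letters, is

$$2^{2^{\Theta(n\log n)}}$$

dfa states. The lower bound holds for every rule that distinguishes the co-safe languages from each other, whether or not the rule is computable. The single marker in $u\$v$ is therefore worth a whole exponential. We know of no earlier bound for this problem. Ours concerns the size of the dfa, and so the method of [8]. It is not a lower bound for learners that use other kinds of hypotheses.

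Section 2 recalls the definitions, and Section 3 introduces continuation rules. In Section 4 we state the results and construct the optimal rule. The lower bound is proved in Section 5.

## 2. Definitions

### 2.1. Finite strings and automata

The alphabet $\Sigma$ is finite and contains two distinct letters $0$ and $1$. The empty string is $\lambda$, and logarithms are in base 2.

Our dfa are complete. We write $qw$ for the state reached from $q$ by reading $w$, and say that $w$ *fixes* $q$ when $qw=q$. For $P\subseteq\Sigma^*$, let $\mathrm{sc}(P)$ be the number of states of the minimal dfa of $P$, or $\infty$ if $P$ is not regular.

### 2.2. Infinite strings and automata

A Büchi automaton accepts $x\in\Sigma^\omega$ when one of its runs on $x$ visits a marked state infinitely often. The languages so recognized are the *ω-regular* ones. Such a language is *safe* when it contains every $x$ all of whose prefixes can be continued into the language. It is *co-safe* when its complement is safe. Safe and co-safe languages are recognized by deterministic Büchi automata. We write $u^{-1}L=\{x\mid ux\in L\}$.

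A string $uv^\omega$ with $v\neq\lambda$ is *ultimately periodic*. If $x$ is such a string, then $\{x\}$ is safe. The ω-regular languages are effectively closed under Boolean operations, their emptiness is decidable, and each non-empty one contains an ultimately periodic string [18].

## 3. Identifying under a continuation rule

### 3.1. On the meaning of a prefix

**Definition 1.** A *continuation rule* $\mathcal R$ assigns to each $u\in\Sigma^*$ a non-empty set $\mathcal R(u)\subseteq u\Sigma^\omega$. The set of *positive prefixes* of an ω-language $L$ is

$$\mathcal P_{\mathcal R}(L)=\{u\in\Sigma^*\mid \mathcal R(u)\cap L\neq\emptyset\}.$$

All other finite strings are *negative*. The rule is *single-valued* if each $\mathcal R(u)$ is a singleton.

A presentation of $L$ lists all finite strings with their labels. Following Gold [12], a class is *identifiable in the limit under $\mathcal R$* if some algorithm converges to an automaton for $L$ on every presentation of every $L$ in the class.

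**Definition 2.** A string $w$ is an *exact prefix* of $x$ if $\mathcal R(w)=\{x\}$. The rule is *separating* if every ultimately periodic string has an exact prefix.

If $w$ is an exact prefix of $x$, then $w$ is a prefix of $x$, and $w\in\mathcal P_{\mathcal R}(L)$ holds exactly when $x\in L$.

### 3.2. The problem of finding a cheap rule

**Definition 3.** The *cost* $\mathrm{cost}_{\mathcal R}(n)$ is the maximum of $\mathrm{sc}(\mathcal P_{\mathcal R}(L))$ over the languages $L$ of deterministic Büchi automata with at most $n$ states.

**Example 4.** The rule $\mathcal R(u)=u\Sigma^\omega$ gives the $(\exists,\forall)$-prefixes of [8]. Its cost is at most $n+1$, but it has no exact prefixes. The rule $\mathcal R(u)=\{u0^\omega\}$ also has cost at most $n+1$, but gives $(01)^\omega$ no exact prefix.

Our problem is to find the least cost of a separating rule.

## 4. Results

We first show that separation is necessary for identification. We then give matching bounds on its cost.

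### 4.1. General properties

**Proposition 5.** *The following conditions are equivalent:*

1. *$\mathcal R$ is separating;*
2. *$\mathcal P_{\mathcal R}$ is injective on the ω-regular languages;*
3. *$\mathcal P_{\mathcal R}$ is injective on the co-safe languages.*

*They hold whenever a class containing the co-safe languages is identifiable in the limit under $\mathcal R$.*

**Proof.** Two distinct ω-regular languages differ on an ultimately periodic string, and they give different labels to an exact prefix of it. So (1) implies (2), which implies (3).

Assume (3), and let $x$ be ultimately periodic. Both $\Sigma^\omega$ and $\Sigma^\omega\setminus\{x\}$ are co-safe, and $\mathcal P_{\mathcal R}(\Sigma^\omega)=\Sigma^*$. Hence some $w$ is negative for $\Sigma^\omega\setminus\{x\}$, which means that $\mathcal R(w)=\{x\}$.

Finally, as in [8, Lemma 15], two languages with the same positive prefixes have the same presentations and cannot both be identified. □

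### 4.2. A rule for all ω-regular languages

**Theorem 6.** *For each fixed alphabet there is a computable, single-valued, separating rule $\mathcal R$ such that*

$$\mathrm{cost}_{\mathcal R}(n)\le 2^{2^{O(n\log n)}}.$$

*If $L$ has a non-deterministic Büchi automaton with $n$ states, then $\mathrm{sc}(\mathcal P_{\mathcal R}(L))\le 2^{2^{O(n^2)}}$. The class of all ω-regular languages is identifiable in the limit under $\mathcal R$.*

**Proof.** We let the length of a prefix select its continuation.

For $r\ge0$, let $\mathbb L_r$ consist of the languages of deterministic Büchi automata with $n\ge2$ states and $n\log n\le r$, and of Büchi automata with $n$ states and $n^2\le r$. There are $2^{O(r)}$ such languages, and each has at most $2^r$ quotients $u^{-1}L$.

Two infinite strings are in the same *$r$-class* if they belong to the same members of $\mathbb L_r$. Number these classes $\Gamma_{r,1},\dots,\Gamma_{r,c_r}$. They are ω-regular, and $c_r\le2^{|\mathbb L_r|}$. Put $M_r=\prod_{h=1}^r(c_h+1)$. Each $\ell\in\mathbb N$ has a unique expansion

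$$\ell=\sum_{r\ge1}d_r(\ell)M_{r-1},\qquad 0\le d_r(\ell)\le c_r.$$

Fix a computable enumeration of the ultimately periodic strings, and let $y_0$ be the first one. Given $u$, define $y_1,y_2,\dots$ as follows. Let $d=d_r(|u|)$. Suppose that $d\ne0$, that $\Gamma_{r,d}$ is contained in the $(r-1)$-class of $uy_{r-1}$, and that $u^{-1}\Gamma_{r,d}\neq\emptyset$. Then $y_r$ is the first ultimately periodic string in $u^{-1}\Gamma_{r,d}$. In all other cases, $y_r=y_{r-1}$.

After the last non-zero digit, the sequence has a constant value $y$. Set $\mathcal R(u)=\{uy\}$. This rule is computable. Step $r$ preserves the $(r-1)$-class, so $uy$ and $uy_r$ lie in the same $r$-class for every $r$.

Write $u\equiv_r u'$ if $|u|\equiv|u'|\pmod{M_r}$ and $u^{-1}L=u'^{-1}L$ for all $L\in\mathbb L_r$. This is a right congruence of index at most

$$M_r\,2^{r|\mathbb L_r|}=2^{2^{O(r)}}.$$

By induction, equivalent strings produce the same $y_0,\dots,y_r$. For $L\in\mathbb L_r$, the string $u$ is positive exactly when $y_r\in u^{-1}L$. Thus $\mathcal P_{\mathcal R}(L)$ is a union of classes of $\equiv_r$, which gives both size bounds.

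Now let $x$ be ultimately periodic, and choose $r$ with $\{x\}\in\mathbb L_r$. Choose $\ell$ such that $x\in\Gamma_{h,d_h(\ell)}$ for $1\le h\le r$, and let $u$ be the prefix of $x$ of length $\ell$. By induction, $uy_h$ lies in the $h$-class of $x$ for each $h\le r$. The $r$-class of $x$ is $\{x\}$, so $u$ is an exact prefix of $x$.

To identify the target, output the first Büchi automaton, in a fixed enumeration, that is consistent with the labels received. Consistency is decidable, and by Proposition 5 every wrong automaton is eventually eliminated. □

### 4.3. On the cost of separating rules

**Theorem 7.** *There are absolute constants $c>0$ and $n_0$ such that every separating rule $\mathcal R$, over an alphabet of at least two letters, satisfies*

$$\mathrm{cost}_{\mathcal R}(n)\ge 2^{2^{c\,n\log n}}\qquad\text{for all }n\ge n_0.$$

Before proving this theorem, we draw its consequence for inference.

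**Corollary 8.** *Suppose that the co-safe languages are identifiable in the limit under $\mathcal R$. Then there are languages $L_n$, recognized by deterministic Büchi automata with at most $n$ states, such that every polynomial-time dfa learner needs a sample of size $2^{2^{\Omega(n\log n)}}$ to output a dfa for $\mathcal P_{\mathcal R}(L_n)$.*

**Proof.** Apply Proposition 5 and Theorem 7. The size of the output is polynomial in that of the sample. □

There is a dual statement for the $(\forall,\exists)$ reading, in which $u$ is positive when $\mathcal R(u)\subseteq L$. These strings form the complement of $\mathcal P_{\mathcal R}(\Sigma^\omega\setminus L)$. So if the safe languages are identifiable under this reading, the lower bound holds for the complements of deterministic Büchi languages.

## 5. Proof of the lower bound

We build many ultimately periodic strings out of loops that bring most of the relevant dfa back to the same states. Each string has an exact prefix, at which these dfa must give the right answers. Having retained nothing about the string, they can only get the answers from the position at which the prefix ends. They see this position through a few residues each, and we show that such answers cannot all be consistent.

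### 5.1. Facts about permutation groups

Let $F$ be the free group on $\{a,b\}$, and let $\mathrm{Alt}(m)$ be the alternating group on $\{1,\dots,m\}$. We use the following published results.

- **(G1)** The proportion of pairs of elements of $\mathrm{Alt}(m)$ that generate it tends to 1 as $m\to\infty$ (Dixon [9]).
- **(G2)** If $r$ homomorphisms from a group onto a finite non-abelian simple group $A$ have distinct kernels, their joint map to $A^r$ is onto (Hall [13]).
- **(G3)** A primitive permutation group of degree $d\ge2$ has composition length at most $\frac83\log d$ (Glasby, Praeger, Rosa and Verret [11, Theorem 1.3]).
- **(G4)** For any generating set of a transitive permutation group of degree $d$, each element is a product of at most $\exp(O(\log^4d\,\log\log d))$ generators and their inverses (Helfgott and Seress [14, Corollary 1.2]).

**Lemma 9.** *Let $A$ be a finite non-abelian simple group. A transitive group $G$ of degree $d$ has at most $\frac83\log d$ normal subgroups with quotient isomorphic to $A$.*

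**Proof.** We use induction on $d$, the case $d=1$ being trivial. Choose a surjection $G\to A$ for each such subgroup. Take a minimal block of imprimitivity $\Delta$ with $|\Delta|>1$, possibly the whole domain. Let $G_0$ be the kernel of the action on the translates of $\Delta$.

Each surjection maps $G_0$ to $1$ or onto $A$. By induction, at most $\frac83\log(d/|\Delta|)$ are of the first kind. Suppose that $r$ are of the second kind. By (G2), the joint image of $G_0$ is normal in $A^r$. It projects onto each factor, so it equals $A^r$.

Let $\psi$ be of the second kind. Consider the pointwise stabilizers in $G_0$ of the translates of $\Delta$. They are normal in $G_0$ and conjugate in $G$, so $\psi$ maps them all to $1$ or all onto $A$. If two normal subgroups of $G_0$ map onto $A$, so does their intersection, which contains their commutator subgroup. Since the intersection of all the stabilizers is trivial, they all map to $1$.

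Thus $A^r$ is a quotient of the group induced by $G_0$ on $\Delta$. That group is normal in the primitive group induced on $\Delta$ by its setwise stabilizer. By (G3), $r\le\frac83\log|\Delta|$. □

### 5.2. The hard languages

Throughout Section 5, $m$ is sufficiently large and all implied constants are absolute. Put

$$s=\lfloor (m!/8)^{1/61}\rfloor,\qquad H=s^{61},\qquad K=\lfloor2^{s/18}\rfloor .$$

By (G1), there are at least $(m!)^2/8$ surjections $F\to\mathrm{Alt}(m)$. Those with the same kernel differ by one of the $m!$ automorphisms of $\mathrm{Alt}(m)$. We can therefore fix surjections $\varphi_1,\dots,\varphi_H$ with distinct kernels.

Fix also a projective plane whose order is a prime between $s^8$ and $2s^8$. Let $N$ be its number of points, which is also its number of lines. Let $D$ be the number of points on a line, which is also the number of lines through a point. Then

$$D=\Theta(s^8),\qquad N\le D^2\le2N,\qquad N\le H.$$

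Number the points and the lines from $1$ to $N$. We also introduce $H$ objects called *rows*, numbered from $1$ to $H$. Rows, points and lines are three disjoint kinds of *lights*.

We read strings over $\Sigma$ two letters at a time. The pair $00$ is read as $a$, any other pair starting with $0$ as $b$, and all remaining pairs as $\#$. When we construct strings, $a,b,\#$ stand for $00,01,11$.

An infinite string is cut, from left to right and for as long as possible, into *blocks* $w_1\#w_2\#w_3\#$ with $w_1,w_2,w_3\in\{a,b\}^*$. Such a block *lights*

- the row $i$ if $\varphi_i(w_1)$ moves $1$;
- the point $j$ if $\varphi_j(w_2)$ moves $1$;
- the line $k$ if $\varphi_k(w_3)$ moves $1$.

For each row $i$, point $j$ and line $k$, define

$$\begin{aligned}
A_{ij}&=\{x\mid\text{infinitely many blocks of }x\text{ light }i\text{ and }j\},\\
B_{ik}&=\{x\mid\text{infinitely many blocks of }x\text{ light }i\text{ and }k\},\\
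C_{jk}&=\{x\mid\text{infinitely many blocks of }x\text{ light }j\text{ but not }k\}.
\end{aligned}$$

Each of these languages has a deterministic Büchi automaton with $6m+1$ states over $\{a,b,\#\}$. It stores the current part of the block, the current image of $1$, and whether the conditions have held so far in the block. After a successful block it enters a marked copy of its initial state. Decoding pairs of letters triples the number of states, giving at most $21m$.

Let $\mathcal R$ be separating. **We assume, for a contradiction, that $\mathrm{cost}_{\mathcal R}(21m)\le K$.** Let $\mathsf A_{ij},\mathsf B_{ik},\mathsf C_{jk}$ be dfa with at most $K$ states for the positive prefixes of the three languages. Since $A_{ij}\subseteq B_{ik}\cup C_{jk}$, we have:

$$\text{every string accepted by }\mathsf A_{ij}\text{ is accepted by }\mathsf B_{ik}\text{ or by }\mathsf C_{jk}.\tag{1}$$

Let $Q$ be the disjoint union of the state sets of all the $\mathsf B_{ik}$. Then $|Q|\le HNK=2^{O(s)}$. Put $M=|Q|!\,m!$.

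### 5.3. Hiding lights from the automata

We start with a standard argument from the theory of synchronizing automata.

**Lemma 10.** *Given a family of maps from a finite set $Y$ to itself, there is a product $z$ of at most $|Y|^3$ of them such that $wz$ permutes $Yz$ for every product $w$ of them, including the empty one.*

**Proof.** Start with the empty product. While some product merges two elements of the current image, append a shortest such product. It has at most $|Y|^2$ factors, and this happens fewer than $|Y|$ times. At the end, every product is injective on $Yz$, and $wz$ maps $Yz$ into itself. □

Apply the lemma to $a$ and $b$ acting on $Q$, and let $y$ be the $m!$-th power of the resulting string. Put $Q_1=Qy$. Then $ay$ and $by$ permute $Q_1$, and $\varphi_i(y)=1$ for every $i$.

For $g\in F$, obtain a string $\hat g$ from its reduced expression by the substitutions

$$a\mapsto ay,\qquad b\mapsto by,\qquad a^{-1}\mapsto(ay)^{M-1},\qquad b^{-1}\mapsto(by)^{M-1}.$$

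This defines an action of $F$ on $Q_1$ whose orbits have size at most $K$. Moreover, $\varphi_i(\hat g)=\varphi_i(g)$.

Say that $q\in Q_1$ *sees* the number $i$ if the pointwise stabilizer of its orbit is contained in $\ker\varphi_i$. By Lemma 9, a state sees at most $\frac83\log K\le s/6$ numbers.

The next proof combines diameter bounds with a balanced tree of commutators, as in the construction of short group laws by Kozma and Thom [16].

**Lemma 11.** *For each $i\le H$ there is an element $g_i\in F$ of length $2^{O(s^5)}$ such that:*

1. *$\varphi_i(g_i)$ moves $1$;*
2. *$\varphi_{i'}(g_i)=1$ for all $i'\ne i$;*
3. *$\hat g_i$ fixes every state of $Q_1$ that does not see $i$.*

**Proof.** Consider the subgroups $\ker\varphi_{i'}$ for $i'\ne i$, and the pointwise stabilizers of the orbits whose states do not see $i$. These are $2^{O(s)}$ normal subgroups of $F$, and none is contained in $\ker\varphi_i$.

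Each is the kernel of a transitive action of degree at most $K$. By (G4), it has coset representatives of length $2^{O(s^5)}$. By Schreier's lemma, it has generators of length $2^{O(s^5)}$. Choose one generator outside $\ker\varphi_i$ in each subgroup.

Suppose that $g,g'\notin\ker\varphi_i$. The conjugates of $\varphi_i(g')$ generate $\mathrm{Alt}(m)$, whose centre is trivial. Hence there is an $h\in F$ of length at most $m!$ with $[g,h^{-1}g'h]\notin\ker\varphi_i$. This commutator lies in every normal subgroup that contains $g$ or $g'$. Its length is at most $8\max(|g|,|g'|,m!)$.

Combine the chosen generators in this way along a binary tree of depth $O(s)$. The result has length $2^{O(s^5)}$, lies in all the subgroups considered, and is outside $\ker\varphi_i$. Conjugating it by a suitable element of length at most $m!$ makes its image move $1$. □

Let $S$ be a set of lights, and let $S_1,S_2,S_3$ be the sets of numbers of its rows, points and lines. Define

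$$\beta(S)=\Big(\prod_{i\in S_1}\hat g_i\Big)\#y\,\Big(\prod_{j\in S_2}\hat g_j\Big)\#y\,\Big(\prod_{k\in S_3}\hat g_k\Big)\#y,$$

with the products taken in increasing order. The successive blocks of $y\beta(S)\beta(S')\cdots$ light exactly the sets $S,S',\dots$. Also, $\beta(S)$ maps $Q_1$ into itself.

When $\beta(S)$ is read from a state of $Q_1$, each of the three products starts in $Q_1$ and stays in one orbit between its factors. The factors whose numbers are not seen in that orbit have no effect. Considering the three products in turn, we obtain the following property.

> **(L)** For each $q\in Q_1$ and each $S$, there is a set of at most $s/2$ lights such that $q\beta(S')=q\beta(S)$ whenever $S'$ agrees with $S$ on that set.

### 5.4. Loops that fix most of the automata

For a point $j$, let $X_j$ consist of $j$ and all the lines through $j$. Let $\mathcal X$ consist of the empty set, the singletons $\{k\}$ of lines, and the sets $X_j$. A set of lights is *quiet* if it belongs to $\mathcal X$ or consists of a single row.

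Apply Lemma 10 to the maps $\beta(S)$ on $Q_1$, for quiet $S$, and call the resulting string $z$. Put $Q_2=Q_1z$ and $E(S)=\beta(S)z$. Every $E(S)$ maps $Q_2$ into itself. If $S$ is quiet, then $E(S)$ permutes $Q_2$ and $E(S)^{M-1}$ acts as its inverse.

For a row $i$ and $X\in\mathcal X$, define

$$W_i(X)=E(\{i\}\cup X)\;E(X)^{M-1}\;E(\emptyset)\;E(\{i\})^{M-1}.$$

Its first block lights $\{i\}\cup X$, and all its other blocks light quiet sets.

**Lemma 12.** *Let $q\in Q_2$ and let $i$ be a row.*

1. *$W_i(\emptyset)$ fixes $q$.*
2. *If $q$ does not see $i$, then every $W_i(X)$ fixes $q$.*
3. *For each $Y\in\mathcal X$ there is a set $Z(q,i,Y)$ of at most $s$ lights such that $qW_i(X)=qW_i(Y)$ whenever $X\in\mathcal X$ agrees with $Y$ on that set.*

**Proof.** In (1), the four permutations cancel.

In (2), we have $qE(\{i\}\cup X)=qE(X)$, so the first two factors lead back to $q$. Similarly $qE(\emptyset)=qE(\{i\})$, so the last two do as well.

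For (3), put $q_1=qE(\{i\}\cup Y)$ and $q_2=q_1E(Y)^{M-1}$. Take the union of the sets given by (L) for $(q,\{i\}\cup Y)$ and for $(q_2,Y)$. If $X$ agrees with $Y$ on it, then $qE(\{i\}\cup X)=q_1$ and $q_2E(X)=q_2E(Y)=q_1$. Hence $q_1E(X)^{M-1}=q_2$. The last two factors do not depend on $X$. □

**Lemma 13.** *There are a set $I$ of at least $H/(Ns)^2$ rows, sets $\mathcal H_i$ of at least $N/(2s)$ lines for $i\in I$, and strings $u_0$ and $d_{ij}$, for $i\in I$ and all points $j$, with the following properties. Here $q_{ik}$ denotes the state of $\mathsf B_{ik}$ after $u_0$.*

1. *$u_0$ is $yz$ followed by strings of the form $W_i(X)$.*
2. *$d_{ij}$ is $W_i(X_j)$ followed by strings $W_i(\{k\})$ with $j\in k$.*
3. *If $i,i'\in I$ are distinct and $k\in\mathcal H_i$, then every $W_{i'}(X)$ fixes $q_{ik}$.*
4. *For $i\in I$ and $k\in\mathcal H_i$, the string $d_{ij}$ fixes $q_{ik}$ for all $j$ outside a set $\mathrm{Bad}_{ik}$. This set has at most $3sD$ points, of which at most $3s$ lie on $k$.*

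**Proof.** We build $u_0$ greedily, starting from $yz$, which puts every $\mathsf B_{ik}$ in $Q_2$. Initially all rows are available.

To process an available row $i$, start with all lines available and repeat the following step while possible. Choose an available line $k$, put it in $\mathcal H_i$, and append $W_i(\{k\})^K$. The automaton $\mathsf B_{ik}$ is now in a state $q_{ik}$ that lies on a cycle of $W_i(\{k\})$, say of length $r_{ik}$. Discard $k$ and all lines in $Z(q_{ik},i,\emptyset)$.

This gives $|\mathcal H_i|\ge N/(s+1)\ge N/(2s)$. By Lemma 12(1) and (3), later steps for row $i$ fix $q_{ik}$.

When row $i$ is finished, discard it and all rows whose numbers are seen by some $q_{ik}$ with $k\in\mathcal H_i$. By Lemma 12(2), the steps for later rows fix these states. So $q_{ik}$ is indeed the state of $\mathsf B_{ik}$ after the whole of $u_0$. At least $H/(Ns)$ rows are processed.

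On the processed rows, draw an arc from $i$ to $i'\neq i$ if some $q_{ik}$ with $k\in\mathcal H_i$ sees $i'$. The out-degrees are at most $Ns/6$, so there is an independent set $I$ containing a fraction at least $1/(Ns/3+1)\ge1/(Ns)$ of these rows. Lemma 12(2) gives (3).

Now put

$$d_{ij}=W_i(X_j)\prod_{k\in\mathcal H_i,\ j\in k}W_i(\{k\})^{r_{ik}-1}.$$

Fix $k\in\mathcal H_i$, and write $q=q_{ik}$ and $q'=qW_i(\{k\})$. Let

$$Z=Z(q,i,\emptyset)\cup Z(q,i,\{k\})\cup Z(q',i,\emptyset).$$

Let $\mathrm{Bad}_{ik}$ consist of the points in $Z$ and the points on lines in $Z\setminus\{k\}$. The size bounds hold because $|Z|\le3s$ and two lines meet in one point.

Suppose that $j\notin\mathrm{Bad}_{ik}$. Then $X_j\setminus\{k\}$ is disjoint from $Z$. In particular, for each line $k'\ne k$ through $j$, the string $W_i(\{k'\})$ fixes both $q$ and $q'$. If $j\notin k$, then $W_i(X_j)$ also fixes $q$, and we are done. If $j\in k$, then $W_i(X_j)$ takes $q$ to $q'$, and the factor $W_i(\{k\})^{r_{ik}-1}$ takes $q'$ back to $q$. □

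### 5.5. On the prefixes of the loops

The strings $W_i(X)$ are very long, but their prefixes have few shapes. A *pattern* $\pi$ is a tuple of five strings $(u_1,v_1,u_2,v_2,u_3)$. Its *instances* are the strings

$$\pi(e,f)=u_1v_1^{K+e}u_2v_2^{K+f}u_3,\qquad e,f\in\mathbb N.$$

**Lemma 14.** *There is a set of $2^{O(s^5)}$ patterns such that each proper prefix, over $\Sigma$, of each $W_i(X)$ is an instance of one of them.*

**Proof.** We have $|y|=2^{O(s)}$, and each $E(S)$ consists of at most $|Q|^3+1$ strings $\beta(S')$. By Lemma 11, there is a bound $\Lambda=2^{O(s^5)}$ such that each $E(S)$ is a product of at most $\Lambda$ powers of strings of length at most $\Lambda$.

A proper prefix of $W_i(X)$ therefore has the form $UE^{e}Vw^{f}w'$. Here $U$ is an initial product of the four displayed factors of $W_i(X)$, and $E$ is the base of the next factor. Likewise $V$ is an initial product of the powers forming $E$, the string $w$ is the base of the next power, and $w'$ is a proper prefix of $w$.

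For each of the $H(2N+1)$ pairs $(i,X)$, there are at most $4\Lambda^2$ choices for $(U,E,V,w,w')$. If $e<K$, absorb $E^e$ into $U$ and take $v_1=\lambda$; otherwise take $v_1=E$. Treat $f$ in the same way. This multiplies the count by at most $(K+1)^2$. □

In a product of finite non-empty sets, a *cell* is a subset specified by prescribing the values of at most $s$ coordinates. Two cells are disjoint exactly when they prescribe different values for a common coordinate.

Let $\Omega$ be the product with two coordinates $(1,p)$ and $(2,p)$ for each prime $p\le K$. Both range over the residues modulo the largest power of $p$ not exceeding $K$. Let $[e,f]\in\Omega$ record the residues of $e$ in the coordinates $(1,p)$ and those of $f$ in the coordinates $(2,p)$. By the Chinese remainder theorem, every element of $\Omega$ has this form. The number of cells of $\Omega$ is at most $(2K^2+1)^s\le2^{s^2}$.

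**Lemma 15.** *Let $q$ be a state of a dfa with at most $K$ states, let $\pi$ be a pattern, and let $e,f\in\mathbb N$. There is a cell containing $[e,f]$ such that $q\,\pi(e',f')=q\,\pi(e,f)$ whenever $[e',f']$ lies in that cell.*

**Proof.** The state $qu_1v_1^K$ lies on a cycle of $v_1$, of some length $r\le K$. The state $qu_1v_1^{K+e}u_2v_2^K$ lies on a cycle of $v_2$, of some length $r'\le K$. It suffices to ensure that $e'\equiv e\pmod r$ and $f'\equiv f\pmod{r'}$. For this, prescribe the coordinates $(1,p)$ with $p\mid r$ and $(2,p)$ with $p\mid r'$. There are at most $2\log K\le s$ of them. □

For a given pattern $\pi$, we say that a subset of $\Omega$ *forces rejection from $q$* if $q\,\pi(e,f)$ is rejecting whenever $[e,f]$ lies in the subset. Forcing acceptance is defined in the same way.

### 5.6. A combinatorial lemma

This subsection concerns only cells and the projective plane. Fix the following data:

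- a finite product $\Omega'$ of non-empty sets, each of size at most $2^s$;
- a set $\mathcal H$ of at least $N/(2s)$ lines;
- for each $k\in\mathcal H$, a set $\mathrm{Bad}_k$ of at most $3sD$ points, at most $3s$ of them on $k$;
- for each $k\in\mathcal H$, a family $\mathcal N_k$ of cells of $\Omega'$.

Put $t=17s^5$, and let $T$ be a sequence of $t$ points. A line $k\in\mathcal H$ is *intact* if no entry of $T$ lies in $\mathrm{Bad}_k$.

**Definition 16.** The sequence $T$ is *realized* if there are an element $\eta\in\Omega'$ and, for each entry $j$, a cell $\alpha_j$ containing $\eta$, such that for every intact line $k$:

- (a) if $k$ contains no entry of $T$, then $\eta$ lies in a cell of $\mathcal N_k$;
- (b) if $k$ contains the entry $j$, then $\alpha_j$ is disjoint from every cell of $\mathcal N_k$.

**Lemma 17.** *At most half of the sequences of $t$ points are realized.*

The proof adapts the certificate argument of Blum and Impagliazzo [4]. It confines most realized sequences to a few small sets, in the manner of Kleitman and Winston [15].

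**Proof.** Put $\mu=1/(2s)$ and $\theta=\mu/(8s)=1/(16s^2)$. Choose the entries of $T$ independently and uniformly.

*Step 1: a variance bound.* For a set $S$ of lines, let $\deg_S(j)$ count its lines through $j$. We have $\sum_j\deg_S(j)=|S|D$ and $\sum_j\deg_S(j)^2=|S|D+|S|(|S|-1)$. Since $D^2\ge N$, it follows that $\sum_j(\deg_S(j)-|S|D/N)^2\le|S|D$. Hence, for $\delta>0$,

$$\Big|\Big\{j:\ \big|\deg_S(j)-|S|D/N\big|\ge\delta D\Big\}\Big|\le\frac{|S|}{\delta^2D}.\tag{2}$$

*Step 2: typical sequences.* Call $T$ *typical* if

- (i) at most $\mu N/8$ lines of $\mathcal H$ contain an entry or fail to be intact, and
- (ii) at least $t/2$ entries lie on at least $\mu D/2$ intact lines each.

A given line is counted in (i) with probability at most $t(3s+1)D/N\le8st/D$. By Markov's inequality, (i) fails with probability $O(st/(\mu D))=O(1/s)$.

Consider one entry. By (2), it lies on fewer than $3\mu D/4$ lines of $\mathcal H$ with probability at most $16/(\mu^2D)=O(1/s)$. Separating the effect of this entry from that of the others, the expected number of lines of $\mathcal H$ through it that are not intact is at most

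$$N\Big(\frac{3s}{N}+\frac DN\cdot t\cdot\frac{3sD}{N}\Big)\le9st.$$

That number exceeds $\mu D/4$ with probability $O(1/s)$. So each entry fails the requirement in (ii) with probability $O(1/s)$. By Markov's inequality again, (ii) fails with probability $O(1/s)$. Thus $T$ is typical with probability at least $3/4$.

*Step 3: a few small sets of points.* Let $\rho$ assign values to some coordinates of $\Omega'$. A line $k\in\mathcal H$ is *live* for $\rho$ if some cell of $\mathcal N_k$ is compatible with $\rho$. In that case choose one such cell $\nu_k(\rho)$, once and for all.

A coordinate is *popular* for $\rho$ if it is prescribed by $\nu_k(\rho)$ for at least $\theta N$ live lines $k$. There are at most $s/\theta=16s^3$ popular coordinates. A point is *exceptional* for $\rho$ if some unpopular coordinate is prescribed by $\nu_k(\rho)$ for at least $2\theta D$ live lines through that point. Applying (2) to each unpopular coordinate and summing, we find at most $sN/(\theta^2D)=O(s^5N/D)$ exceptional points.

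The *trace* of $\eta\in\Omega'$ is the sequence $\rho_0,\dots,\rho_s$ in which $\rho_0$ is empty and $\rho_{r+1}$ extends $\rho_r$ by the values of $\eta$ on the coordinates popular for $\rho_r$. At each step the coordinates to be added are already determined, so there are at most $2^{16s^5}$ traces.

For a given trace, a line of $\mathcal H$ is *dead* if it is not live for $\rho_s$. The trace is *admissible* if at most $\mu N/8$ lines are dead. To an admissible trace, associate the set $J$ of points that are exceptional for some $\rho_r$ or lie on at least $\mu D/4$ dead lines. By (2),

$$|J|\le O(s^6N/D)+\frac{8N}{\mu D}\le\frac N{16}.$$

These sets do not depend on $T$. The probability that one of them contains at least $t/2$ entries of $T$ is at most

$$2^{16s^5}\cdot2^t\cdot16^{-t/2}=2^{-s^5}\le\frac14.\tag{3}$$

*Step 4: a typical realized sequence has half its entries in one such set.* Let $\eta$ and the cells $\alpha_j$ realize a typical $T$. By (a) and (i), the trace of $\eta$ is admissible. Let $J$ be its set of points.

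Take an entry $j$ lying on at least $\mu D/2$ intact lines, and suppose that $j\notin J$. More than $\mu D/4$ of these lines are live for $\rho_s$, and hence for every $\rho_r$.

There is an $r\in\{0,\dots,s\}$ such that every coordinate prescribed by $\alpha_j$ is either assigned by $\rho_r$ or unpopular for $\rho_r$. Otherwise we would obtain $s+1$ distinct coordinates of $\alpha_j$, since popular coordinates are assigned at the next step.

Let $k$ be an intact line through $j$ that is live for $\rho_r$. By (b), the cells $\nu_k(\rho_r)$ and $\alpha_j$ disagree on some coordinate. Both are compatible with $\rho_r$, so this coordinate is not assigned by $\rho_r$. It is therefore unpopular. As $j$ is not exceptional, each of the at most $s$ possible coordinates accounts for fewer than $2\theta D$ lines. There are thus at most $2s\theta D=\mu D/4$ such lines, a contradiction.

By (ii), at least $t/2$ entries lie in $J$. So a realized sequence is either not typical or counted in (3), and these two events have total probability at most $1/2$. □

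### 5.7. End of the proof

**Proof of Theorem 7.** A *scenario* assigns a sequence $T_i$ of $t$ points to each row $i\in I$. We attach a signature to every scenario, and show that there are too few signatures.

Given a scenario, let $v$ be the product of the strings $d_{ij}$ over all $i\in I$ and all entries $j$ of $T_i$. Fix $i_1\in I$, and consider the ultimately periodic strings

$$x_h=u_0\big(v\,W_{i_1}(\emptyset)^h\big)^\omega,\qquad h\in\mathbb N.$$

They are distinct, because the density of blocks lighting both a row and a point strictly decreases with $h$. Their exact prefixes are therefore distinct, and some $x_h$ has an exact prefix $w$ longer than $u_0$.

Each set $\{i\}\cup X_j$, with $j$ an entry of $T_i$, is lit infinitely often in $x_h$. Every other set that recurs is quiet or has the form $\{i,k\}$, where $k$ contains an entry of $T_i$. Since $w$ is exact, we have, for $i\in I$:

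$$\begin{aligned}
&\mathsf A_{ij}\text{ accepts }w&&\text{if }j\text{ is an entry of }T_i,\\
&\mathsf B_{ik}\text{ rejects }w&&\text{if }k\text{ contains no entry of }T_i,\\
&\mathsf C_{jk}\text{ rejects }w&&\text{if }j\in k.
\end{aligned}\tag{4}$$

After $u_0$, the string $x_h$ is a product of factors $W_i(X)$ with $i\in I$. Write $w=w_0w_1$, where $w_0$ is $u_0$ followed by whole factors, and $w_1$ is a proper prefix of the next factor $W_{i_0}(X)$. By Lemma 14, $w_1=\pi(e,f)$ for one of the listed patterns. Put $\eta=[e,f]$.

For each of the $ND$ pairs $(j,k)$ with $j\in k$, Lemma 15 and (4) give a cell containing $\eta$ that forces rejection from the state of $\mathsf C_{jk}$ after $w_0$. Let $\Omega'$ be the intersection of these cells. It contains $\eta$, and it is again a product, in which some factors have become singletons.

The *signature* of the scenario is $(\pi,i_0,\Omega')$. The number of possible signatures is at most

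$$2^{O(s^5)}\cdot H\cdot2^{s^2ND}=2^{O(s^{26})}.\tag{5}$$

Fix a signature and a row $i\in I\setminus\{i_0\}$. In Section 5.6, take the product $\Omega'$, the lines $\mathcal H_i$ and the sets $\mathrm{Bad}_{ik}$. Let $\mathcal N_k$ consist of the cells of $\Omega'$ that force rejection from $q_{ik}$ for the pattern $\pi$. These data depend only on the signature and on $i$.

We claim that $T_i$ is realized in every scenario with this signature. Let $k\in\mathcal H_i$ be intact. As $i\ne i_0$, the string $w_0$ does not end inside any $d_{ij}$. By Lemma 12(1) and Lemma 13(3) and (4), the automaton $\mathsf B_{ik}$ is in state $q_{ik}$ after $w_0$. Condition (a) now follows from (4) and Lemma 15, by intersecting the cell obtained with $\Omega'$.

In the same way, for each entry $j$ of $T_i$, choose a cell $\alpha_j$ of $\Omega'$ that contains $\eta$ and forces acceptance from the state of $\mathsf A_{ij}$ after $w_0$. Suppose that $\alpha_j$ meets a cell of $\mathcal N_k$, where $k$ is an intact line through $j$. Choose $[e',f']$ in the intersection. The string $w_0\,\pi(e',f')$ is then accepted by $\mathsf A_{ij}$ and rejected by $\mathsf B_{ik}$. It is also rejected by $\mathsf C_{jk}$, because $[e',f']\in\Omega'$. This contradicts (1). Hence (b) holds, and the claim is proved.

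By Lemma 17, a signature confines each of $|I|-1$ sequences to a fixed set of density at most $1/2$. It thus accounts for a fraction at most $2^{1-|I|}$ of the scenarios. With (5), this gives $|I|=O(s^{26})$. But Lemma 13 gives

$$|I|\ge\frac{H}{(Ns)^2}=\Omega(s^{27}),$$

a contradiction for large $m$.

Therefore $\mathrm{cost}_{\mathcal R}(21m)>K$. Taking $m=\lfloor n/21\rfloor$, we have $s=2^{\Omega(n\log n)}$ and $K=2^{2^{\Omega(n\log n)}}$. □

## 6. Conclusion

Changing the meaning of prefixes extends the reduction of [8] from safe languages to all ω-regular languages. For deterministic Büchi automata over a fixed alphabet of at least two letters, the best continuation rule that does so produces dfa with $2^{2^{\Theta(n\log n)}}$ states in the worst case. We have not tried to optimize the constant in the upper exponent. Several questions remain.

- For non-deterministic Büchi automata, our bounds are $2^{2^{\Omega(n\log n)}}$ and $2^{2^{O(n^2)}}$. Which order is correct?
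- The hard languages compute in alternating groups. What is the least cost of a separating rule on languages definable in temporal logic, or on Boolean combinations of safe languages?
- Facts (G3) and (G4) rely on the classification of finite simple groups. Is there an elementary proof of a doubly exponential lower bound?
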